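# No Regular Prior on an I.I.D. Error Law Can Replace Plug-in Calibration in Bayesian Smoothed Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian smoothed quantile regression (BSQR) has a coverage guarantee when its scale is estimated and plugged in, but it is implemented with a prior on the scale. We determine how far a better prior could close this gap. The dimension is fixed, the covariates are bounded, and the working errors are i.i.d. under a prior that may be nonparametric and may change with $n$. We require the posterior to be regular: slopes contract at rate $n^{-1/2}$, the intercept stays bounded, and the working score has variation $n^{o(1)}$. Coverage is assessed under heteroscedastic perturbations of order $n^{-1/2}$ that leave the plug-in interval valid. We prove a Bernstein–von Mises theorem for all such posteriors and deduce a sharp inequality between the coverage and the length of slope intervals. Over smooth log-concave errors, nominal 95% intervals that are asymptotically no longer than the plug-in interval have worst-case coverage at most 83.4% at the median, and about 56% at level 0.05. BSQR with a learned scale attains these values. Restoring nominal coverage at the median costs a factor of exactly $\sqrt2$ in worst-case length. Over unimodal errors, no finite factor suffices.

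## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) describes one conditional quantile without modeling the rest of the distribution. Its Bayesian versions therefore use a working likelihood, usually the asymmetric Laplace distribution (ALD) of Yu and Moyeed (2001). Liu, Li and Pang (2025) smooth the check loss and renormalize, which gives BSQR. Their coverage result (Corollary 1) plugs in an estimate of the scale $\theta$ that satisfies a generalized information equality. Their computations instead give $\theta$ a prior, and they suggest that this achieves the same end. It is natural to ask whether it does, or whether it would with a better kernel, a better prior, or more shape parameters.

Earlier work treats one likelihood at a time. The mismatch between posterior and sampling variance is described by Chernozhukov and Hong (2003), Kleijn and van der Vaart (2012) and Müller (2013). The usual repairs are external to Bayes' rule: sandwich corrections (Sriram, 2015; Yang, Wang and He, 2016) and tuned learning rates (Syring and Martin, 2019; Tanaka, 2026). Another approach enlarges the error model (Kottas and Krnjajić, 2009). This can give efficient inference when the errors really are i.i.d. (Chae, Kim and Kleijn, 2019), but it can move the target when they are not (Müller, 2013; Pelenis, 2014). Han, Kobayashi and Sugasawa (2026) stress that targeting and calibration are separate requirements. The closest general result is that of Komunjer (2005), who characterizes the fixed quasi-likelihoods that are consistent for conditional quantiles. We know of no earlier bound on calibration that holds across priors.

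We prove such a bound for all regular i.i.d. working models, as defined in Assumption 2. Our contributions are as follows.

*Structure.* The slope posterior of a regular model is asymptotically that of a single loss, selected by the errors alone (Theorem 1). No prior-mass or identifiability condition is added to regularity.

*Lower bound.* If that loss targets the quantile, its scale must be nonincreasing in the expected check loss. The calibrating scale is instead proportional to the density at the quantile. The conflict gives an inequality between coverage at one error law and length at another (Theorem 2).

*Sharpness.* Over smooth log-concave errors, powers of the BSQR likelihood attain the entire optimal coverage–length curve (Theorem 3). The learned-scale posterior of Liu, Li and Pang thus undercovers, yet no regular competitor within the same length budget has better worst-case coverage. An example shows that the bound fails if i.i.d. working errors are replaced by finitely exchangeable ones.

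Section 2 sets up the problem, Sections 3–5 state these results, and Section 6 discusses their scope. Appendix A contains the proofs.

## 2 The calibration framework

### 2.1 Motivation: Plug-in and learned scales

Fix $\tau\in(0,1)$ and put $\bar\tau=1-\tau$, $\psi_\tau(e)=\tau-1\{e<0\}$ and $\rho_\tau(e)=e\psi_\tau(e)$. BSQR uses the error density $e^{-\theta L_h}/Z(\theta,h)$, where $L_h=\rho_\tau*K_h$ for a kernel $K$ and bandwidth $h$. The case $h=0$ is the ALD. For a density $f$ with $\tau$-quantile zero, define
$$
\theta^*(f)=\frac{f(0)}{\tau\bar\tau},\qquad R(f)=\int\rho_\tau f,\qquad \kappa(f)=\frac1{\theta^*(f)R(f)} .
$$
Plug-in calibration estimates $\theta^*(f)$. A prior on $\theta$ learns $1/R(f)$, as Proposition 1 verifies. Their ratio is $\kappa(f)$.

### 2.2 Technical foundation: Local heteroscedasticity

**Assumption 1 (Data).** The observations are i.i.d., with $y_i=x_i^\top\beta_0+\varepsilon_i$, $x_i=(1,z_i^\top)^\top\in\mathbb R^d$ and $\beta_0=(a_0,b_0)$. The dimension $d\ge2$ is fixed.

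- **(A1) Covariates.** The vector $z$ is bounded, $Ez=0$ and $Ezz^\top=\mathrm I$.
- **(A2) Baseline errors.** The density $f$ belongs to $\mathcal F$, the class of positive Lipschitz densities with $\tau$-quantile zero, finite Fisher information $I_f$, and some finite exponential moment of $|\varepsilon|$.
- **(A3) Perturbations.** Under $P_{f,\delta}$, the density of $\varepsilon$ given $z$ is $f(e)\{1+z_1\delta(e)/\sqrt n\}$. Here $\delta$ belongs to
$$
\mathcal D_f=\Big\{\delta\in C_c^\infty(\mathbb R\setminus\{0\}):\ \int_{e<0}\delta f=\int_{e>0}\delta f=0\Big\}.
$$

The parameter of interest is the first slope $b_{01}$. An affine change of covariates reduces any slope in a bounded nonsingular design to this case. The perturbations change neither the conditional $\tau$-quantile nor the conditional density near it. They therefore leave the Hessian and score covariance of quantile regression unchanged.

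### 2.3 Working models and their posteriors

A *working model* consists of a fixed continuous positive prior density $\pi(\beta)$ and nonrandom $\sigma$-finite measures $\Pi_n$ on losses $L:\mathbb R\to\mathbb R$. Its posterior for $\beta=(a,b)$ and $L$ is proportional to
$$
\exp\Big\{-\sum_{i=1}^nL(y_i-x_i^\top\beta)\Big\}\,\pi(\beta)\,d\beta\,\Pi_n(dL). \tag{1}
$$
A prior on an error density $g$ corresponds to $L=-\log g$. Priors on the scale, kernel and bandwidth of BSQR are included, as are tempered likelihoods. Each $L$ is the integral of a right-continuous *score* $L'$ of locally bounded variation. We write $\mathrm{TV}$ for the total variation of a function.

**Assumption 2 (Regularity at $f$).** Under $P_{f,0}$, the posterior is proper with probability tending to one, and the following hold.

- **(A4) Contraction.** For every $M_n\to\infty$, the posterior probability of $|a-a_0|+\sqrt n|b-b_0|>M_n$ is $o_P(1)$.
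- **(A5) Score variation.** For some $V_n=n^{o(1)}$, the posterior probability that $\sup|L'|+\mathrm{TV}(L')$, computed on $[-\log^2n,\log^2n]$, exceeds $V_n$ is $o_P(1)$.

**Remark 1 (Scope of the score condition).** Condition (A5) holds for every prior on convex losses with slopes bounded by $n^{o(1)}$. It holds for every prior on scale mixtures of ALDs with rates bounded by $n^{o(1)}$. It also holds for normal location mixtures whose locations and precision are bounded by $n^{o(1)}$. Kinks in the density are allowed, but jumps are not.

Let $C_n$ be the equal-tailed $(1-\alpha)$ credible interval for the first slope, and let $q=\Phi^{-1}(1-\alpha/2)$. To first order, the plug-in interval has length $l_n(f)=2q\sqrt{\tau\bar\tau/n}/f(0)$. Define the *coverage* and *relative length* at $f$ by
$$
c(f)=\inf_{\delta\in\mathcal D_f}\liminf_{n\to\infty}P_{f,\delta}(b_{01}\in C_n),\qquad
\lambda(f)=\inf\big\{\lambda:\ P_{f,0}\big(|C_n|\le\lambda\, l_n(f)\big)\to1\big\}.
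$$
Plug-in calibration gives $c(f)=1-\alpha$ and $\lambda(f)=1$ throughout $\mathcal F$ (Proposition 1). This is the benchmark that a prior would have to match.

## 3 Limiting distribution under an arbitrary regular prior

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_f$ for the inner product and norm of $L^2(f)$. For standard normal $\xi$, put
$$
\Gamma(H,J,\mu)=P\big(|\mu+\sqrt J\,\xi|\le q\sqrt H\big).
$$

**Theorem 1 (Bernstein–von Mises theorem for regular priors).** *Suppose Assumption 1 holds and the working model is regular at $f$. There is a bounded random function $\hat\psi=\hat\psi_n$, determined by $\varepsilon_1,\dots,\varepsilon_n$ alone, with the following properties. Put*
$$
\hat W=n^{-1/2}\sum_iz_i\hat\psi(\varepsilon_i),\qquad \hat H=\langle\hat\psi,-f'/f\rangle,\qquad \hat J=\|\hat\psi\|_f^2 .
$$
*Then, under every $P_{f,\delta}$:*

1. *$\hat H$ is positive and bounded away from zero in probability, and $\langle\hat\psi,1\rangle=o_P(1)$.*
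2. *The posterior of $\sqrt n(b-b_0)$ is within $o_P(1)$ of $N(\hat W/\hat H,\ \mathrm I/\hat H)$ in total variation.*
3. *$\sqrt n|C_n|=\{2q+o_P(1)\}\hat H^{-1/2}$, and*
$$
P_{f,\delta}(b_{01}\in C_n)=E_{f,0}\,\Gamma\big(\hat H,\hat J,\langle\hat\psi,\delta\rangle\big)+o(1). \tag{2}
$$

See Appendix A.2 for the proof. The effective score $\hat\psi$ need not converge.

**Remark 2 (Learning the true error law).** Suppose a flexible prior achieves $\hat\psi\to-f'/f$ in $L^2(f)$. Then (2) gives nominal coverage at $\delta=0$. However, unless $f$ is an ALD, some $\delta\in\mathcal D_f$ is not orthogonal to $f'/f$. Large multiples of that $\delta$ show that $c(f)=0$.

## 4 A lower bound on the cost of calibration

**Theorem 2 (Coverage–length inequality).** *Suppose Assumption 1 holds. Let $f_1,f_2\in\mathcal F$ have distribution functions $F_1,F_2$, with*
$$
R(f_1)<R(f_2),\qquad \int(F_1-F_2)^2\Big(\frac1{f_1}+\frac1{f_2}\Big)<\infty. \tag{3}
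$$
*For every working model that is regular at $f_1$ and $f_2$, either $c(f_2)=0$ or*
$$
c(f_1)\le 2\Phi\Big(q\,\lambda(f_2)\sqrt{f_1(0)/f_2(0)}\Big)-1. \tag{4}
$$

See Appendix A.3 for the proof. If $f_1(0)<f_2(0)$, no regular model matches the plug-in benchmark at both laws. This remains true when the prior is designed with knowledge of $f_1$ and $f_2$.

**Remark 3 (Source of the obstruction).** Robustness to $\delta$ forces the effective score to act like $\theta\psi_\tau$. Bayes' rule compares the losses $\theta\rho_\tau$ through the factor $e^{-n\theta R}$. A law with larger $R$ therefore cannot select a larger $\theta$, whatever the prior weights. Calibration requires exactly this when that law also has the larger density at zero.

**Corollary 1 (Unimodal errors).** *No working model that is regular at every unimodal $f\in\mathcal F$ has both $\inf c(f)>0$ and $\sup\lambda(f)<\infty$ over those densities.*

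The proof, also in Appendix A.3, uses only mixtures of two ALDs.

## 5 Sharpness of the lower bound

### 5.1 The smoothed posterior with a learned scale

**Proposition 1 (Learned-scale BSQR).** *Suppose Assumption 1 holds. Let $K$ be a symmetric density with finite variance, let $0\le h=o(n^{-1/4})$, and let $\pi$ be bounded. Give $\theta$ a fixed proper prior with full support on $(0,\infty)$. Raise the normalized BSQR likelihood to a fixed power $w>0$. The resulting model is regular at every $f\in\mathcal F$, its posterior for $\theta$ concentrates at $1/R(f)$, and*
$$
\lambda(f)=\{w\kappa(f)\}^{-1/2},\qquad c(f)=2\Phi\big(q\lambda(f)\big)-1 .
$$
*If instead $w=1$ and $\theta$ is fixed at a consistent estimate of $\theta^*(f)$, then $\lambda(f)=1$ and $c(f)=1-\alpha$.*

For the learned-scale model, the two sides of (4) agree in the limit $R(f_2)/R(f_1)\to1$. The results of this section are proved in Appendix A.4.

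### 5.2 The exact frontier for log-concave errors

Let $T(u)=\min\{u/\tau,(1-u)/\bar\tau\}$ and define
$$
\frac1{\kappa_\tau}=\min_{-1/\bar\tau\le s\le1/\tau}\int_0^1\frac{T(u)}{1+s(u-\tau)}\,du. \tag{5}
$$

**Proposition 2 (Range of the mismatch).** *Every log-concave density with $\tau$-quantile zero satisfies $1\le\kappa(f)\le\kappa_\tau$. The lower bound is attained exactly by the ALDs, and the upper bound is also attained. Moreover, $\kappa_{1/2}=2$ and $\kappa_\tau\ge\bar\tau/\{\tau\log(1/\tau)\}$.*

Thus learned-scale BSQR with $w=1$ undercovers at every log-concave $f\in\mathcal F$ other than an ALD.

Let $\mathcal F_{\rm lc}$ consist of the $C^2$ members of $\mathcal F$ with $(\log f)''<0$. For these densities, the conditional laws in (A3) are also log-concave once $n$ is large.

**Theorem 3 (Minimax coverage).** *Suppose Assumption 1 holds, and fix $\bar\lambda>0$. Consider all working models that are regular and satisfy $\lambda(f)\le\bar\lambda$ at every $f\in\mathcal F_{\rm lc}$. The largest value of $\inf_{f\in\mathcal F_{\rm lc}}c(f)$ among them is*
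$$
2\Phi\big(q\bar\lambda/\sqrt{\kappa_\tau}\big)-1 .
$$
*It is attained by the model of Proposition 1 with $w=\bar\lambda^{-2}$.*

The choice $\bar\lambda=1$ gives the untempered learned-scale posterior. Nominal coverage requires $\bar\lambda\ge\sqrt{\kappa_\tau}$, and the power $w=1/\kappa_\tau$ achieves it at that cost. Evaluating (5) gives the following rounded values for $\alpha=0.05$.

| $\tau$ or $1-\tau$ | 0.50 | 0.25 | 0.10 | 0.05 |
|---|---|---|---|---|
| Best worst-case coverage with $\bar\lambda=1$ | 83% | 79% | 67% | 56% |
| Smallest $\bar\lambda$ permitting 95% coverage | 1.41 | 1.56 | 2.01 | 2.54 |

### 5.3 The role of conditional independence

One might attribute Theorem 2 to the fact that (1) treats the residuals symmetrically and so ignores heteroscedasticity. The next example shows that symmetry alone is no obstacle.

For $e\in\mathbb R^n$, put $k=\log n$, $S(e)=\sum_i\rho_\tau(e_i)$ and $\tilde\theta(e)=\#\{i:|e_i|\le n^{-1/4}\}/(2\tau\bar\tau n^{3/4})$. Define an exchangeable density on $\mathbb R^n$ by
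$$
m_n(e)\propto\exp\big\{-2k^2\lfloor S/k\rfloor-\tilde\theta(e)\,\big(S-k\lfloor S/k\rfloor\big)\big\}.
$$

**Proposition 3 (An exchangeable model that calibrates itself).** *Under Assumption 1, the flat-prior posterior with joint error density $m_n$ has $c(f)=1-\alpha$ and $\lambda(f)=1$ at every $f\in\mathcal F$.*

## 6 Discussion

Within regular i.i.d. error models, the plug-in step of BSQR cannot be absorbed into the prior. Over $\mathcal F_{\rm lc}$, one learned scale and a fixed power already give the best worst-case trade-off. Further parameters cannot improve it, even if there are infinitely many.

The lower bound does not cover working error laws that depend on the covariates, or posteriors that violate Assumption 2. We do not know how fast $V_n$ may grow before Theorem 2 fails.

## Appendix A: Proofs

Translate so that $\beta_0=0$, and take $V_n\ge1$. Unless stated otherwise, we work under $P_{f,0}$. The likelihood ratio of $P_{f,\delta}$ has second moment $(1+\|\delta\|_f^2/n)^n$, so convergence in probability transfers to $P_{f,\delta}$. Since $Ez=0$, the errors are i.i.d. with density $f$ under every $P_{f,\delta}$.

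Let $P$ and $P_n$ be the true and empirical error laws, with distribution functions $F$ and $F_n$. The notation $\tilde O(r_n)$ means $O_P(r_nn^\eta)$ for every $\eta>0$. It absorbs powers of $V_n$ and $\log n$.

### A.1 Empirical process bounds

We use one maximal inequality, a special case of Chernozhukov, Chetverikov and Kato (2014, Corollary 5.1). Let $\mathbb G_n$ be the empirical process of $(z_i,\varepsilon_i)$ and $\mathcal A$ a fixed VC class of sets. For bounded $x$ and $1/n\le p\le1$,
$$
E\sup_{A\in\mathcal A:\ \Pr(A)\le p}|\mathbb G_n(x1_A)|\le C\big(\sqrt{p\log n}+n^{-1/2}\log n\big). \tag{A.1}
$$

Let $\mathcal B$ be the convex set of losses $\ell$ with $\ell(0)=0$ and $\sup|\ell'|+\mathrm{TV}(\ell')\le1$ on $\mathbb R$. Define
$$
W(\psi)=n^{-1/2}\sum_iz_i\psi(\varepsilon_i),\qquad H(\psi)=\int f\,d\psi=\langle\psi,-f'/f\rangle,
$$
$$
X_t(\ell)=\sum_i\big\{\ell(\varepsilon_i)-\ell(\varepsilon_i-z_i^\top t/\sqrt n)\big\},\qquad \sigma(\ell)=P|\ell-P\ell| .
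$$
Integration by parts gives $(P_n-P)\ell=-\int\ell'(F_n-F)$. Since $\int\sqrt{F(1-F)}<\infty$,
$$
E\sup_{\ell\in\mathcal B}|(P_n-P)\ell|\le Cn^{-1/2}. \tag{A.2}
$$
Similarly, $|(P_n-P)\varphi|\le\mathrm{TV}(\varphi)\|F_n-F\|_\infty$ for every $\varphi$ of bounded variation, and $\|F_n-F\|_\infty=O_P(n^{-1/2})$.

**Lemma 1.** *Uniformly over $\ell\in\mathcal B$ and $|t|\le\log n$:*

*(a) $X_t(\ell)=t^\top W(\ell')-\tfrac12H(\ell')|t|^2+\tilde O(n^{-1/4})$. The same expansion holds with $x_i$ in place of $z_i$.*

*(b) $X_t(\ell)=O_P(\log^2n)$.*

*(c) $X_t(\ell)=\tilde O(n^{-1/40})$ on the subclass where $\sigma(\ell)\le n^{-1/5}$.*

*Proof.* (a) Integrating the identity of Knight (1998) against $d\ell'$ gives
$$
\ell(e)-\ell(e-r)=r\ell'(e)-\int k_r(e-s)\,d\ell'(s),\qquad k_r(u)=r\int_0^1\big(1\{u<vr\}-1\{u<0\}\big)dv .
$$
The function $k_r$ is nonnegative, is supported in $[-|r|,|r|]$, and has integral $r^2/2$. Put $r_i=z_i^\top t/\sqrt n$. Because $f$ is Lipschitz, $\sum_ik_{r_i}(\varepsilon_i-s)$ has mean $f(s)|t|^2/2+O(n^{-1/2}\log^3n)$. Its centered part is
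$$
\int_0^1t^\top\mathbb G_n\big[z\big(1\{\varepsilon<s+vz^\top t/\sqrt n\}-1\{\varepsilon<s\}\big)\big]dv .
$$
The sets involved are differences of half-spaces and have probability $O(n^{-1/2}\log n)$. By (A.1), the centered part is $\tilde O(n^{-1/4})$ uniformly in $s$ and $t$. Now integrate against $d\ell'(s)$. The argument did not use $Ez=0$, so it also applies to $x$.

(b) Summation by parts bounds $|W(\ell')|$ by $\sup_A|W(1_A)|$, where $A$ ranges over intervals. This is $O_P(\sqrt{\log n})$ by (A.1). Also $|H(\ell')|\le\sup f$.

(c) For $\eta>0$ we have
$$
\int\Big|\ell'(e)-\frac{\ell(e+\eta)-\ell(e)}\eta\Big|de\le\eta,\qquad \int|f(e+\eta)-f(e)|\,de\le\eta\sqrt{I_f},
$$
$$
\int|\ell(e+\eta)-\ell(e)|\min\{f(e),f(e+\eta)\}\,de\le2\sigma(\ell).
$$
Hence $\|\ell'\|_f^2\le P|\ell'|\le2\sigma(\ell)/\eta+C\eta$. Taking $\eta=n^{-1/10}$ gives $\|\ell'\|_f\le Cn^{-1/20}$, and therefore $|H(\ell')|\le Cn^{-1/20}$.

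Divide the line into $m=\lceil n^{1/20}\rceil$ intervals $I_j$ of equal probability. Let $\bar\psi$ be the conditional mean of $\ell'$ on these intervals. By Cauchy–Schwarz,
$$
|W(\bar\psi)|\le\|\ell'\|_f\Big(m\sum_j|W(1_{I_j})|^2\Big)^{1/2}=\|\ell'\|_f\,O_P(\sqrt m).
$$
On $I_j$, both the supremum norm and the variation of $\ell'-\bar\psi$ are at most the variation of $\ell'$ there. Summation by parts within each interval, followed by (A.1), gives
$$
|W(\ell'-\bar\psi)|\le2\sup_{P(A)\le1/m}|W(1_A)|=\tilde O(m^{-1/2}),
$$
where $A$ again ranges over intervals. Combine these bounds with (a). ∎

### A.2 Proofs for the limiting distribution

**Localization.** Choose $M_n\to\infty$, with $M_n\le\log n$, so slowly that $\pi(\beta')/\pi(\beta)\to1$ uniformly for $|\beta|\le M_n+1$ and $|\beta'-\beta|\le n^{-1/4}$. Put $t=\sqrt n\,b$. Restrict the posterior to $|a|\le M_n$, $|t|\le M_n$ and the losses obeying the bound in (A5). By regularity, this changes it by $o_P(1)$ in total variation.

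For each retained $(a,L)$, set $\ell(e)=L(e-a)-L(-a)$ on $|e|\le\frac12\log^2n$, and continue $\ell$ linearly outside this range. Then $\ell\in V_n\mathcal B$. Let $\nu_n$ be the image, under $(a,L)\mapsto\ell$, of the measure $e^{-nL(-a)}\pi(a,0)\,da\,\Pi_n(dL)$ on the retained set.

With probability tending to one, $\max_i|\varepsilon_i|\le\frac14\log^2n$. On this event, the restricted posterior of $(t,\ell)$ is proportional to
$$
\{1+o(1)\}\,e^{X_t(\ell)}\,dt\,Q(d\ell),\qquad\text{where}\quad Q(d\ell)\propto e^{-nP_n\ell}\nu_n(d\ell). \tag{A.3}
$$
The measure $\nu_n$ is nonrandom. It is finite and nonzero for large $n$, because the restricted posterior is proper and $|\ell(e)|\le V_n|e|$. Normalize $Q$ to be a probability measure, and define
$$
\hat\ell=\int\ell\,Q(d\ell),\qquad\hat\psi=\hat\ell'.
$$
These depend only on the errors.

The next lemma shows that reweighting $Q$ can barely move its mean, whatever the prior. It is related to the control of Gibbs fluctuations through the free energy in spin glass theory (see Panchenko, 2013).

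**Lemma 2 (Rigidity).** *Let $A>0$ be nonrandom. Let $Q'$ be a data-dependent probability measure with $dQ'/dQ\le e^A$, and let $\tilde\ell$ be its mean. Then*
$$
E\,\sigma(\tilde\ell-\hat\ell)\le C(A+V_n)\,n^{-1/4}.
$$

*Proof.* Independently of the data, draw i.i.d. $B_i\sim\mathrm{Bernoulli}(n^{-1/2})$ and i.i.d. $\varepsilon_i'\sim f$. Replace $\varepsilon_i$ by $\varepsilon_i'$ whenever $B_i=1$. This preserves the law of the integrable variable $\log\int e^{-nP_n\ell}\,d\nu_n$. Its increment therefore has mean zero:
$$
E\log\int e^{Y(\ell)}Q(d\ell)=0,\qquad Y(\ell)=\sum_iB_i\{\ell(\varepsilon_i)-\ell(\varepsilon_i')\}.
$$
The map $Y$ is linear. Jensen's inequality under $Q$ and under $Q'$ gives, with $\Delta=\tilde\ell-\hat\ell$,
$$
\log\int e^YdQ\ \ge\ \max\{Y(\hat\ell),Y(\tilde\ell)\}-A\ =\ \tfrac12Y(\hat\ell+\tilde\ell)+\tfrac12|Y(\Delta)|-A .
$$
Given the data, $Y(\ell)$ has mean $\sqrt n(P_n-P)\ell$. Taking expectations and using (A.2) yields
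$$
E|Y(\Delta)|\le2A+CV_n .
$$

Now condition on the data and on the $B_i$, and let $N=\sum_iB_i$. Then $Y(\Delta)$ is a constant minus a sum of $N$ independent copies of $\Delta(\varepsilon')$. Let $U_1,\dots,U_N$ be independent differences of two such copies. Symmetrization, Khintchine's inequality and Cauchy–Schwarz bound the conditional mean of $|Y(\Delta)|$ below by
$$
\tfrac12E\Big|\sum_jU_j\Big|\ge\tfrac1{2\sqrt2}E\Big(\sum_jU_j^2\Big)^{1/2}\ge\tfrac1{2\sqrt2}\sqrt N\,\sigma(\Delta).
$$
Finally, $N$ is independent of the data and $E\sqrt N\ge n^{1/4}/C$. ∎

**Proof of Theorem 1.**

*Step 1: Integrating out the loss.* Put $A_n=V_n\log^3n$. By Lemma 1(b), with probability tending to one, $|X_t(\ell)|\le A_n/2$ throughout the restricted set. The probability measure $Q_t\propto e^{X_t}Q$ then satisfies $dQ_t/dQ\le e^{A_n}$. Let $\ell_t$ be its mean. Jensen's inequality, applied to $e^{X_t}$ under $Q$ and to $e^{-X_t}$ under $Q_t$, gives
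$$
X_t(\hat\ell)\le\log\int e^{X_t}dQ\le X_t(\ell_t).
$$
Apply Lemma 2 to $Q_t$ at a measurable maximizer of the continuous function $t\mapsto\sigma(\ell_t-\hat\ell)$, taking $Q'=Q$ off the event above. It follows that $\sup_t\sigma(\ell_t-\hat\ell)\le n^{-1/5}$ with probability tending to one.

Since $(\ell_t-\hat\ell)/(2V_n)\in\mathcal B$, Lemma 1(c) gives $\sup_t|X_t(\ell_t-\hat\ell)|=o_P(1)$. By Lemma 1(a) and (A.3), the restricted posterior density of $t$ is proportional to
$$
\exp\big\{t^\top\hat W-\tfrac12\hat H|t|^2+o_P(1)\big\},\qquad|t|\le M_n, \tag{A.4}
$$
with a uniform error term.

*Step 2: Normal approximation.* By (A4), for a large fixed $r$ and with probability as close to one as desired, the normalized density (A.4) without its error term gives mass at least $3/4$ to $\{|t|\le r\}$. Translate this ball by $3r$ in the direction of $\hat W$. The log-density increases by at least $3r|\hat W|-\frac{15}2r^2\max(\hat H,0)$, and the translated ball has mass at most $1/4$. Hence
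$$
\tfrac{15}2r^2\hat H\ge3r|\hat W|+\log3 .
$$
Thus $\hat H$ is positive and bounded away from zero in probability, and $\hat W/\hat H=O_P(1)$. The truncation in (A.4) is then negligible, which proves part 2.

*Step 3: Centering.* Let $s=\pm n^{-1/4}$ and $e_i=y_i-x_i^\top\beta$. The substitution $a\mapsto a+s$ shows that
$$
\frac{\pi(a+s,b)}{\pi(a,b)}\exp\Big\{\sum_i\big(L(e_i)-L(e_i-s)\big)\Big\}
$$
has mean one under the full posterior. On the restricted set, the exponent equals $s\int_0^1\sum_i\ell'(\varepsilon_i-r_i-vs)\,dv$, where $r_i=z_i^\top t/\sqrt n$.

Every interval of length $4|s|$ contains $O_P(n^{3/4})$ errors, uniformly. The variation bound on $\ell'$ therefore makes the exponent equal to $ns\{P\ell'+\tilde O(n^{-1/4})\}$, uniformly. Markov's inequality, for both signs of $s$, shows that $\{|P\ell'|>n^{-1/5}\}$ has restricted posterior probability at most $Ce^{-\sqrt n}$, with probability tending to one.

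By (A.3), the $Q$-probability of this set is at most $Ce^{A_n-\sqrt n}$. Hence $|P\hat\psi|\le n^{-1/5}+CV_ne^{A_n-\sqrt n}$, which completes part 1.

*Step 4: Coverage.* Part 2 gives the length formula. It also shows that the posterior distribution function of $t_1$ at zero is $\Phi(-\hat W_1/\hat H^{1/2})+o_P(1)$. The interval covers zero exactly when this value lies in $[\alpha/2,1-\alpha/2]$.

Under $P_{f,\delta}$, condition on the errors. The $z_{i1}$ are then independent, with means $\delta(\varepsilon_i)/\sqrt n$ and variances $1+O(n^{-1/2})$. So $\hat W_1$ is a sum of independent terms of size $O(V_n/\sqrt n)$. Its mean is $P_n(\hat\psi\delta)=\langle\hat\psi,\delta\rangle+o_P(1)$, and its variance is $\hat J+o_P(1)$.

Cauchy–Schwarz gives $\hat H^2\le I_f\hat J$, so both $\hat J$ and $\hat J/\hat H$ are bounded away from zero in probability. The Berry–Esseen theorem now gives (2), since the law of $\hat\psi$ does not depend on $\delta$. ∎

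### A.3 Proofs for the lower bound

**Proof of Theorem 2.** Use the same $M_n$ and $V_n$ for both laws, so that they share the measure $\nu_n$. Take independent samples from $f_1$ and $f_2$, and index the corresponding objects by $j=1,2$. Write $R_j=R(f_j)$.

*Step 1: Monotonicity.* The symmetrized Kullback–Leibler divergence between the two Gibbs measures in (A.3) is
$$
0\le\mathrm{KL}(Q_1\|Q_2)+\mathrm{KL}(Q_2\|Q_1)=-n(P_{n,1}-P_{n,2})(\hat\ell_1-\hat\ell_2).
$$
This type of identity is standard; see Aminian et al. (2021). Put $\hat D_j=(P_1-P_2)\hat\ell_j$. By (A.2),
$$
\hat D_1\le\hat D_2+o_P(1). \tag{A.5}
$$
Integration by parts shows that $\hat D_j$ is the $L^2(f_j)$ inner product of $\hat\psi_j$ with $(F_2-F_1)/f_j$. This function belongs to $L^2(f_j)$ by (3).

*Step 2: Consequences of coverage.* Fix one of the two laws and drop its index. The closure of $\mathcal D_f$ in $L^2(f)$ is the orthogonal complement of $\{1,\psi_\tau\}$. Choose an orthonormal basis $\delta_1,\delta_2,\ldots$ of this complement from $\mathcal D_f$, and set
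$$
\hat\vartheta=\langle\hat\psi,\psi_\tau\rangle/(\tau\bar\tau),\qquad\hat\mu_k=\langle\hat\psi,\delta_k\rangle .
$$
Along a subsequence common to both laws, $(\hat J,\hat H,\hat\vartheta,\hat D,\hat\mu_1,\ldots)$ converges in distribution in the compact space $[-\infty,\infty]^{\mathbb N}$. Call the limit $(J,H,\vartheta,D,\mu_1,\ldots)$. Then $H>0$ almost surely, and every coordinate is finite on $\{J<\infty\}$.

For every $\mu$ we have $\Gamma(\hat H,\hat J,\mu)\le q(\hat H/\hat J)^{1/2}\le q(I_f/\hat J)^{1/4}$. We may therefore pass to the limit in (2), with no contribution from $\{J=\infty\}$. For every $m$ and $r\in\mathbb R^m$,
$$
c(f)\le E\Big[1\{J<\infty\}\,\Gamma\Big(H,J,\sum_{k\le m}r_k\mu_k\Big)\Big].
$$
Average this over $r\sim N(0,s^2\mathrm I)$ and let $s\to\infty$. The integrand tends to zero unless $\mu_1=\dots=\mu_m=0$. Letting $m\to\infty$ gives
$$
c(f)\le E[1_G\,\Gamma(H,J,0)],\qquad G=\{J<\infty,\ \mu_k=0\text{ for all }k\}.
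$$

For any fixed $v\in L^2(f)$, the basis expansion and part 1 of Theorem 1 give
$$
\Big|\langle\hat\psi,v\rangle-\hat\vartheta\langle\psi_\tau,v\rangle-\sum_{k\le m}\hat\mu_k\langle\delta_k,v\rangle\Big|\le\hat J^{1/2}\Big(\sum_{k>m}\langle\delta_k,v\rangle^2\Big)^{1/2}+o_P(1).
$$
Apply this to $v=-f'/f$ and to $v=(F_2-F_1)/f$. Let $n\to\infty$ and then $m\to\infty$. On $G$ we obtain
$$
H=\vartheta f(0),\qquad D=\vartheta\,(R_1-R_2). \tag{A.6}
$$
In particular, $\vartheta>0$ on $G$. Bessel's inequality gives $J\ge\tau\bar\tau\vartheta^2$, so $H/J\le\theta^*(f)/\vartheta$ there. Consequently,
$$
c(f)\le E\Big[1_G\Big\{2\Phi\Big(q\sqrt{\theta^*(f)/\vartheta}\Big)-1\Big\}\Big]. \tag{A.7}
$$

*Step 3: Comparing the laws.* The two limit vectors are independent, and $D_1\le D_2$ almost surely by (A.5). Since $R_1<R_2$, (A.6) gives $\vartheta_1\ge\vartheta_2$ on $G_1\cap G_2$.

Suppose $c(f_2)>0$. Then $G_2$ has positive probability by (A.7). We may assume $\lambda(f_2)<\infty$; fix any $\lambda>\lambda(f_2)$. The length formula of Theorem 1 implies $H_2\ge f_2(0)\theta^*(f_2)/\lambda^2$ almost surely. By (A.6), $\vartheta_2\ge\theta^*(f_2)/\lambda^2$ on $G_2$.

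Independence now forces $\vartheta_1\ge\theta^*(f_2)/\lambda^2$ almost surely on $G_1$. Insert this into (A.7) for $f_1$, and let $\lambda\downarrow\lambda(f_2)$. ∎

**Proof of Corollary 1.** Let $g_s=(\tau\bar\tau/s)e^{-\rho_\tau/s}$, so that $R(g_s)=s$. For $0<s<1$, take
$$
f_1=g_1,\qquad f_2=\tfrac34g_{3/2}+\tfrac14g_s .
$$
Both are unimodal members of $\mathcal F$, and $R(f_2)>9/8>R(f_1)$. Also $|F_1-F_2|\le Ce^{-2\rho_\tau/3}$ and $f_j\ge e^{-\rho_\tau}/C$, so (3) holds.

Since $f_1(0)/f_2(0)\le4s$, Theorem 2 gives $c(f_1)\le2\Phi\big(2q\sqrt s\,\lambda(f_2)\big)-1$ whenever $c(f_2)>0$. If $c$ were bounded away from zero and $\lambda$ were bounded, letting $s\to0$ would give a contradiction. ∎

### A.4 Proofs for sharpness

**Proof of Proposition 1.** Put $S(u)=\sum_iL_h(\varepsilon_i-x_i^\top u/\sqrt n)$ and $W^x=n^{-1/2}\sum_ix_i\psi_\tau(\varepsilon_i)$. We have $H(L_h')\to f(0)$ and $\|L_h'-\psi_\tau\|_f\to0$. Symmetry of $K$ and the Lipschitz property of $f$ give $PL_h'=O(h^2)=o(n^{-1/2})$. Lemma 1(a) therefore yields, locally uniformly in $u$,
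$$
S(u)-S(0)=-u^\top W^x+\tfrac12f(0)|u|^2+o_P(1). \tag{A.8}
$$
On a large sphere $|u|=r$, the right side exceeds $r$ with high probability. Convexity then gives
$$
S(0)-\min S=O_P(1),\qquad S(u)-\min S\ge\{|u|-O_P(1)\}_+\quad\text{for all }u. \tag{A.9}
$$
Consequently, the integral
$$
B(\theta)=\int e^{-w\theta\{S(u)-\min S\}}\pi(u/\sqrt n)\,du
$$
is at most $O_P(1)(1+\theta^{-d})$. It is also bounded away from zero in probability, uniformly on compact subsets of $(0,\infty)$.

From $\rho_\tau\le L_h\le\rho_\tau+Ch$ we get $1\le\{\tau\bar\tau\theta Z(\theta,h)\}^{-1}\le e^{C\theta h}$. The marginal posterior density of $\theta$, relative to its prior, is thus proportional to
$$
\big[\theta e^{-\theta\{R(f)+o_P(1)\}}\big]^{nw}B(\theta),
$$
with an error term uniform in $\theta$. The function $\theta e^{-\theta R(f)}$ has its unique maximum at $1/R(f)$, and $\theta^{nw}$ absorbs the factor $\theta^{-d}$ near zero. The posterior therefore concentrates at $1/R(f)$.

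By (A.8), (A.9) and dominated convergence, the posterior of $u$ approaches
$$
N\Big(\frac{W^x}{f(0)},\ \frac{R(f)}{wf(0)}\,\mathrm I\Big)
$$
in total variation. This proves (A4). The scores $w\theta L_h'$ have supremum norm plus variation at most $2w\theta$, which proves (A5).

Under every $P_{f,\delta}$, the signs of the errors are independent of the covariates, so $W^x\Rightarrow N(0,\tau\bar\tau\mathrm I)$. The formulas for $c$ and $\lambda$ follow. For the plug-in posterior, the same argument applies with $\theta^*(f)$ in place of $w/R(f)$. ∎

**Proof of Proposition 2.** Let $\chi(u)=f(F^{-1}(u))/f(0)$, so that $\chi(\tau)=1$. This function is concave when $f$ is log-concave (Bobkov, 1996), because its derivative is proportional to $(\log f)'\circ F^{-1}$. Substituting $u=F(e)$ in
$$
R(f)=\bar\tau\int_{-\infty}^0F+\tau\int_0^\infty(1-F)
$$
gives $1/\kappa(f)=\int_0^1T/\chi$.

Concavity and nonnegativity imply $T(u)\le\chi(u)\le1+s(u-\tau)$ for some $s\in[-1/\bar\tau,1/\tau]$. This proves both bounds. The case $\chi=T$ is exactly the ALD. A linear $\chi$ corresponds to a density that is log-linear on an interval, so the minimizer in (5) is realized by a log-concave law.

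At $\tau=1/2$, the integral in (5) is convex and even in $s$, with value $1/2$ at zero. For general $\tau$, its value at $s=1/\tau$ is $\tau\log(1/\tau)/\bar\tau$. ∎

**Proof of Theorem 3.** By Propositions 1 and 2, the power $w=\bar\lambda^{-2}$ satisfies the length constraint and achieves at least the stated coverage.

For the converse, we may assume $c(f)>0$ throughout $\mathcal F_{\rm lc}$. Fix $\gamma>0$. Let $g_1$ be a log-concave density with $\kappa(g_1)=\kappa_\tau$, and let $g_2$ be the ALD with $R(g_2)=(1+\gamma)R(g_1)$. Then $g_1(0)/g_2(0)=(1+\gamma)/\kappa_\tau$.

For $\eta>0$, restrict $g_j$ to $[-1/\eta,1/\eta]$, convolve it with $N(0,\eta^2)$, and multiply by $e^{-\eta e^2}$. Normalize the result and translate its $\tau$-quantile to zero. The resulting density $f_j$ satisfies
$$
(\log f_j)''\le-2\eta,\qquad |f_j'/f_j|\le C(1+|e|),\qquad \log f_j(e)=-\Big(\eta+\frac1{2\eta^2}\Big)e^2+O(1+|e|).
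$$
Thus $f_j\in\mathcal F_{\rm lc}$, and the integral in (3) is finite. As $\eta\to0$, we have $R(f_j)\to R(g_j)$ and $f_j(0)\to g_j(0)$, because $g_j$ is continuous and positive at zero.

Theorem 2 therefore applies for small $\eta$. Letting $\eta\to0$ and then $\gamma\to0$ gives $\inf_{\mathcal F_{\rm lc}}c\le2\Phi(q\bar\lambda/\sqrt{\kappa_\tau})-1$. ∎

**Proof of Proposition 3.** Use $S(u)$, (A.8) and (A.9) with $h=0$. By the Berry–Esseen theorem, $S(0)$ falls in any given interval of length $2\sqrt k$ with probability $O(\sqrt{k/n})$. For fixed $r$, only $O(r\sqrt n/k)$ multiples of $k$ lie within $r\sqrt n$ of its mean. Hence $S(0)$ is at distance at least $\sqrt k$ from $k\mathbb Z$ with probability tending to one.

Let $j=\lfloor\min S/k\rfloor$ and $U=\{u:\lfloor S(u)/k\rfloor=j\}$. With probability tending to one, $U$ contains any fixed ball. By (A.9), it lies inside $\{|u|\le k+O_P(1)\}$.

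On $U$, each residual differs from its error by $O_P(k/\sqrt n)$, uniformly. Thus $\tilde\theta=\theta^*(f)+\tilde O(n^{-1/4})$ uniformly there. After removing the constant $-2k^2j$, the log-posterior on $U$ is
$$
-\theta^*(f)\{S(u)-jk\}+o_P(1).
$$
Off $U$, put $l=\lfloor S(u)/k\rfloor-j\ge1$, so that $S(u)-jk\le2lk$. For large $n$, the log-posterior there is at most
$$
-2k^2l\le-k\{S(u)-jk\}\le-\theta^*(f)\{S(u)-jk\}.
$$
The ALD posterior with scale fixed at $\theta^*(f)$ gives $U$ mass tending to one. The two posteriors therefore merge in total variation, and the last statement of Proposition 1 completes the proof. ∎
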